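# Adaptation regret as robust Bayes risk: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Delatte (2026) on combining an unbiased estimator with a precise but biased one. The result reduces the minimax regret against a robust Bayes oracle to a weighted frequentist minimax problem and shows that it is attained. We divide each prior by the oracle's risk, which turns regret into a worst-case integrated risk over unnormalized priors. One application of the parallelogram identity then produces both the oracle and the minimax regret estimator, and the reduction is a change of measure. The proof uses no randomized rules, compactness theorem, or minimax theorem, and it gives existence for every family of sets of priors. We also show that the accompanying claim of a unique robust Bayes estimator for every set of priors is false, and we prove uniqueness under a condition that covers the three leading examples.

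KEYWORDS: robust Bayes; minimax regret; adaptive estimation; normal mean

## 1 Introduction

### 1.1 Motivation and results

A researcher with a small experiment and a large observational study must decide how much bias to accept in return for precision. Delatte (2026) describes beliefs about the bias by a set of priors $\Gamma(\eta)$. An oracle who knows the state $\eta$ minimizes the worst integrated risk over that set. The researcher does not know $\eta$ and minimizes the largest ratio of her worst integrated risk to the oracle's. Delatte's Theorem 3.1 says that, under an integral condition, the maximization over states and priors can be replaced by a maximization over the bias alone. His Proposition 2.1 supplies the oracle in the definition of regret, and his Corollary 3.2 concludes that a minimax regret estimator exists.

The original argument has three stages. The oracle comes from compactness of randomized decision rules in the Le Cam–Brown topology, through a construction deferred to a separate manuscript. An averaging inequality then gives the reduction. Finally, the compactness theory is applied a second time, to the reduced game.

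We prove all of this in Theorem 3.1 below by letting priors have arbitrary finite mass. If $V(\eta)$ is the oracle's risk, then worst-case regret is the worst integrated risk over the measures $\pi/V(\eta)$ with $\pi\in\Gamma(\eta)$. The oracle and the researcher therefore solve two instances of one convex problem. Proposition 2.1 solves that problem with the parallelogram identity, completeness of $L^2$, and Fatou's lemma.

The simplification is that one short argument, given in full, replaces both appeals to compactness, and that existence no longer passes through the reduction. As a result, minimax regret estimators exist without any of the hypotheses of Delatte's Corollary 3.2. The averaging inequality itself was already elementary, and our change of measure is a compressed form of it. A reader who wants only the equality of the two infima, with the oracle's risk read as an infimum, needs no existence result in either treatment. For that narrower statement we gain only brevity and weaker hypotheses.

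One assertion of Delatte (2026) cannot be retained. His Proposition 2.1 also states that the robust Bayes estimator is unique for every set of priors, which fails when only the sign of the bias is known. Proposition 2.3 gives the counterexample and a corrected statement. The reduction is unaffected, since regret depends on the oracle only through its worst-case risk.

Section 2 sets up the model and treats robust Bayes estimators. Section 3 states the main theorem and recovers the original formulation. The proofs are in Appendix A. The main theorem depends only on Lemma 2.1 and Proposition 2.1.

### 1.2 Literature review

Adaptation between a restricted and an unrestricted model goes back to Hodges and Lehmann (1952) and Bickel (1984). Armstrong, Kline, and Sun (2025) treat a continuum of bounds on the bias and rewrite adaptation as minimax estimation under a scaled loss. Delatte (2026) extends this to sets of priors. The regret criterion and the integral condition below are his, and the risk decomposition in Lemma 2.1 appears in both papers. Moving a weight between the loss and the prior is a familiar Bayesian device; see Berger (1985).

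The usual route to existence of minimax rules is that of Wald (1950), Le Cam (1955), and Brown (1986, Appendix); see also Johnstone (2019, Appendix A). One compactifies the action space, admits randomized rules, proves compactness and lower semicontinuity, and removes the randomization by convexity. This route covers many more losses than ours. Delatte (2026) follows it through Delatte (2026a), a manuscript that we know only from his description. Our substitute is the minimal-norm argument behind the projection theorem, in the form used by Beiglböck, Schachermayer, and Veliyev (2012, Section 2.1) for the Hilbert space version of the lemma of Komlós (1967). The device is classical. Our contribution is to arrange the problem so that a single use of it suffices.

Non-uniqueness of minimax estimators of a nonnegative normal mean is due to Katz (1961). Marchand and Strawderman (2012) explain the phenomenon by translation, and our counterexample uses the same idea. Qiu and Luedtke (2020, Corollary 1) derive uniqueness of $\Gamma$-minimax estimators from strict convexity when the supremum over priors is attained. Our condition does not require attainment.

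**Notation.** We write $\mathcal M_1(\mathbb R)$ for the Borel probability measures on $\mathbb R$, $\delta_b$ for the point mass at $b$, and $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$. A rule is a Borel map $h:\mathbb R\to\mathbb R\cup\{\infty\}$, and $\mathcal D(\mathbb R)$ is the set of rules. Rules that agree Lebesgue almost everywhere (a.e.) are identified. For a rule $h$, a prior $\pi$, and a nonempty set $\Gamma\subseteq\mathcal M_1(\mathbb R)$, put

$$
R(h,b)=\int (h(x)-b)^2\phi_\sigma(x-b)\,dx,\qquad B(h,\pi)=\int R(h,b)\,d\pi(b),\qquad B^*(\Gamma)=\inf_{h}\sup_{\pi\in\Gamma}B(h,\pi).
$$

The action $\infty$ has infinite loss. The rule $h(x)=x$ shows that $B^*(\Gamma)\le\sigma^2$.

## 2 Robust Bayes estimators for unnormalized priors

### 2.1 Gaussian experiment and risk decomposition

We observe independent statistics $\hat\tau_{\rm RCT}\sim\mathcal N(\tau,\sigma_{\rm RCT}^2)$ and $\hat\tau_{\rm OS}\sim\mathcal N(\tau+b,\sigma_{\rm OS}^2)$ with known positive variances, and we estimate $\tau$ under squared error. Put

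$$
\sigma^2=\sigma_{\rm RCT}^2+\sigma_{\rm OS}^2,\qquad w=\sigma_{\rm RCT}^2/\sigma^2,\qquad D=\hat\tau_{\rm OS}-\hat\tau_{\rm RCT}\sim\mathcal N(b,\sigma^2).
$$

The class $G$ of translation equivariant estimators consists of $\hat\tau_{\rm RCT}$ plus a measurable function of $D$. Since $w>0$, these are exactly the estimators

$$
g_h=\hat\tau_{\rm RCT}+w\,[D-h(D)]=(1-w)\hat\tau_{\rm RCT}+w\,[\hat\tau_{\rm OS}-h(D)],\qquad h\in\mathcal D(\mathbb R).
$$

**Lemma 2.1.** *The mean squared error of $g_h$ at $(\tau,b)$ is*

$$
r_h(b):=w\sigma_{\rm OS}^2+w^2R(h,b).
$$

The integrated risk of $g_h$ under a prior on $(\tau,b)$ is therefore $\int r_h\,d\pi$, where $\pi$ is the marginal law of $b$. An estimator is *robust Bayes* over $\Gamma$ if it minimizes $\sup_{\pi\in\Gamma}\int r_h\,d\pi$ in $G$.

### 2.2 Existence

The next statement is the only existence result that we need. Its measures may have different total masses.

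**Proposition 2.1.** *Let $\mathcal W$ be any nonempty set of nonzero finite positive Borel measures on $\mathbb R$. Then*

$$
F(h)=\sup_{\mu\in\mathcal W}\int r_h\,d\mu
$$

*attains its infimum on $\mathcal D(\mathbb R)$.*

The choice $\mathcal W=\Gamma$ gives the existence and representation statements of Delatte's Proposition 2.1.

**Corollary 2.2.** *A robust Bayes estimator exists over every nonempty $\Gamma\subseteq\mathcal M_1(\mathbb R)$. The robust Bayes estimators are the $g_h$ for which $h$ minimizes $\sup_{\pi\in\Gamma}B(h,\pi)$.*

### 2.3 Uniqueness and examples

A supremum of strictly convex functions need not be strictly convex. Here the gain from averaging two rules can vanish along priors that drift to infinity.

**Proposition 2.3.**

1. *If $\inf_{\pi\in\Gamma}\pi([-a,a])>0$ for some $a<\infty$, then the robust Bayes estimator over $\Gamma$ is unique.*
2. *If $\Gamma$ consists of all priors on $[0,\infty)$, then it is not unique.*

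*Remark 2.1.* The three examples of Delatte (2026) are

$$
\Gamma_1(M)=\Big\{\pi:\int b^2d\pi\le M\Big\},\qquad
\Gamma_2(m)=\{\pi:\pi([-m,m])=1\},\qquad
\Gamma_3(\varepsilon)=\varepsilon\delta_0+(1-\varepsilon)\mathcal M_1(\mathbb R),
$$

with $M,m\ge0$ and $\varepsilon\in(0,1]$. All satisfy the condition in part 1, the first by Chebyshev's inequality.

## 3 Minimax regret and adaptation

### 3.1 Existence and frequentist reduction

Let $\{\Gamma(\eta):\eta\in S\}$ be a family of nonempty sets of priors, indexed by any nonempty set $S$. By Lemma 2.1, the oracle's risk in state $\eta$ is

$$
V(\eta):=\inf_h\sup_{\pi\in\Gamma(\eta)}\int r_h\,d\pi=w\sigma_{\rm OS}^2+w^2B^*(\Gamma(\eta))\in(0,\infty).
$$

The *Bayesian adaptation regret* of $g_h$ is

$$
\mathcal A(g_h,\Gamma(\eta))=\frac{1}{V(\eta)}\sup_{\pi\in\Gamma(\eta)}\int r_h\,d\pi .
$$

A *minimax regret estimator* minimizes $\sup_{\eta\in S}\mathcal A(g,\Gamma(\eta))$ over $g\in G$.

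**Theorem 3.1.**

1. *The infimum defining each $V(\eta)$ is attained, and a minimax regret estimator exists.*
2. *Suppose that a map $s:\mathbb R\to S$ satisfies*

$$
\delta_b\in\Gamma(s(b))\quad\text{for all }b\in\mathbb R, \tag{a}
$$

$$
\int B^*(\Gamma(s(b)))\,d\pi(b)\le B^*(\Gamma(\eta))\quad\text{for all }\eta\in S,\ \pi\in\Gamma(\eta), \tag{b}
$$

*where (b) includes the requirement that the integral be defined. Then every rule $h$ satisfies*

$$
\sup_{\eta\in S}\mathcal A(g_h,\Gamma(\eta))=\sup_{b\in\mathbb R}\frac{\sigma_{\rm OS}^2+wR(h,b)}{\sigma_{\rm OS}^2+wB^*(\Gamma(s(b)))}. \tag{1}
$$

Delatte's Theorem 3.1 and Corollary 3.2 are the following special case. The condition on the intersection is a standing assumption of his Section 3.1.

**Corollary 3.2.** *Let $\{\Gamma(\eta):\eta\ge0\}$ be increasing, with $\bigcap_{\eta\ge0}\Gamma(\eta)=\{\delta_0\}$. Let $s:\mathbb R\to[0,\infty)$ be such that $s(b)\le\eta$ exactly when $\delta_b\in\Gamma(\eta)$. If the inequality in (b) holds for all $\eta>0$ and $\pi\in\Gamma(\eta)$, then*

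$$
\inf_{g\in G}\sup_{\eta\ge0}\mathcal A(g,\Gamma(\eta))=\inf_{h\in\mathcal D(\mathbb R)}\sup_{b\in\mathbb R}\frac{\sigma_{\rm OS}^2+wR(h,b)}{\sigma_{\rm OS}^2+wB^*(\Gamma(s(b)))},
$$

*and both infima are attained.*

*Remark 3.1.* The original statement also assumes that $B^*(\Gamma(\eta))>0$ for $\eta>0$ and that $\bigcup_\eta\Gamma(\eta)$ is dense in $\mathcal M_1(\mathbb R)$. We use neither assumption.

### 3.2 Examples: support, moments, contamination

**Corollary 3.3.** *Identity (1) holds, with $S=[0,\infty)$, in each of the following cases:*

1. *$\Gamma(\eta)=\Gamma_2(\eta)$ and $s(b)=|b|$;*
2. *$\Gamma(\eta)=\{\pi:\int s\,d\pi\le\eta\}$, where $s:\mathbb R\to[0,\infty)$ is any Borel function with $s(0)=0$.*

The first case is the setting of Armstrong, Kline, and Sun (2025). The second, with $s(b)=b^2$, is the family $\Gamma_1(M)$. Its verification needs no formula for $B^*(\Gamma_1(M))$.

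*Remark 3.2.* The family $\{\Gamma_3(\varepsilon):\varepsilon\in(0,1]\}$ contains no point mass other than $\delta_0$, so it falls outside Delatte's Corollary 3.2. Part 1 of Theorem 3.1 still provides a minimax regret estimator for it.

## References

- ARMSTRONG, T. B., P. KLINE, AND L. SUN (2025): "Adapting to misspecification," *Econometrica*, 93(6), 1981–2005.
- BEIGLBÖCK, M., W. SCHACHERMAYER, AND B. VELIYEV (2012): "A short proof of the Doob–Meyer theorem," *Stochastic Processes and their Applications*, 122(4), 1204–1209.
- BERGER, J. O. (1985): *Statistical Decision Theory and Bayesian Analysis*, 2nd ed. Springer.
- BICKEL, P. J. (1984): "Parametric robustness: small biases can be worthwhile," *The Annals of Statistics*, 12(3), 864–879.
- BROWN, L. D. (1986): *Fundamentals of Statistical Exponential Families with Applications in Statistical Decision Theory*. Institute of Mathematical Statistics.
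- DELATTE, P. (2026): "Adaptive bias-variance trade-off: a robust Bayesian approach," *Working paper*, version of October 23.
- ——— (2026a): "Existence of maximin priors and statistical minimax theorems," *Manuscript*.
- HODGES, J. L., AND E. L. LEHMANN (1952): "The use of previous experience in reaching statistical decisions," *The Annals of Mathematical Statistics*, 23(3), 396–407.
- JOHNSTONE, I. M. (2019): "Gaussian estimation: Sequence and wavelet models," *Lecture notes*.
- KATZ, M. W. (1961): "Admissible and minimax estimates of parameters in truncated spaces," *The Annals of Mathematical Statistics*, 32(1), 136–142.
- KOMLÓS, J. (1967): "A generalization of a problem of Steinhaus," *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 217–229.
- LE CAM, L. (1955): "An extension of Wald's theory of statistical decision functions," *The Annals of Mathematical Statistics*, 26(1), 69–81.
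- MARCHAND, É., AND W. E. STRAWDERMAN (2012): "A unified minimax result for restricted parameter spaces," *Bernoulli*, 18(2), 635–643.
- QIU, H., AND A. LUEDTKE (2020): "Adversarial meta-learning of Gamma-minimax estimators that leverage prior knowledge," *arXiv preprint arXiv:2012.05465*.
- WALD, A. (1950): *Statistical Decision Functions*. Wiley.

## Appendix A Proofs

### A.1 Proofs for Section 2

We first prove the two results on which the main theorem rests, and then turn to uniqueness.

*Proof of Lemma 2.1.* The statistic $T=\hat\tau_{\rm RCT}+wD$ has mean $\tau+wb$ and variance $w\sigma_{\rm OS}^2$. It is jointly normal with $D$ and $\operatorname{Cov}(T,D)=-\sigma_{\rm RCT}^2+w\sigma^2=0$, so it is independent of $D$. In

$$
g_h-\tau=(T-\tau-wb)-w\,(h(D)-b),
$$

the two terms are thus independent and the first is centered. Their second moments add, whether or not the second is finite. $\square$

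*Proof of Proposition 2.1.* We may assume that $F^*=\inf F$ is finite. A rule with $F(h)<\infty$ is finite a.e., so we work with real-valued rules. For two such rules, the parallelogram identity gives

$$
r_{(h+k)/2}(b)+\frac{w^2}{4}\int(h(x)-k(x))^2\phi_\sigma(x-b)\,dx=\frac{r_h(b)+r_k(b)}2. \tag{2}
$$

Hence the nonempty decreasing sets $H_n=\{h:F(h)\le F^*+1/n\}$ are closed under midpoints.

Fix $\mu_0\in\mathcal W$. Put $Q(h)=\int r_h\,d\mu_0\le F(h)$ and $\psi(x)=\int\phi_\sigma(x-b)\,d\mu_0(b)>0$. The numbers $q_n=\inf_{H_n}Q$ increase to a limit $q\le F^*$. Choose $h_n\in H_n$ with $Q(h_n)\le q_n+1/n$. For $m\ge n$, the midpoint of $h_n$ and $h_m$ lies in $H_n$, so integrating (2) against $\mu_0$ gives

$$
\frac{w^2}{4}\int(h_n-h_m)^2\,\psi\,dx\le\frac{Q(h_n)+Q(h_m)}2-q_n\le q-q_n+\frac1n\longrightarrow0 .
$$

Thus $(h_n)$ is Cauchy in $L^2(\psi\,dx)$. Since $\psi>0$, a subsequence converges Lebesgue a.e. to a rule $h$. Along this subsequence, Fatou's lemma for the measure $\phi_\sigma(x-b)\,dx\,d\mu(b)$ yields

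$$
\int r_h\,d\mu\le\liminf_n\int r_{h_n}\,d\mu\le F^*\qquad\text{for every }\mu\in\mathcal W.
$$

Therefore $F(h)=F^*$. $\square$

*Proof of Corollary 2.2.* Apply Proposition 2.1 with $\mathcal W=\Gamma$, for which $F(h)=w\sigma_{\rm OS}^2+w^2\sup_{\pi\in\Gamma}B(h,\pi)$. $\square$

*Proof of Proposition 2.3.* Take $\mathcal W=\Gamma$. The minimum $F^*$ is finite, so minimizers may be taken real-valued.

1. Let $c=\inf_{\pi\in\Gamma}\pi([-a,a])$, and let $h$ and $k$ be minimizers. For $|b|\le a$ we have $\phi_\sigma(x-b)\ge\phi_\sigma(|x|+a)$. Integrating (2) against $\pi\in\Gamma$ and taking the supremum gives

$$
F^*\le F\Big(\frac{h+k}2\Big)\le F^*-\frac{cw^2}{4}\int(h(x)-k(x))^2\phi_\sigma(|x|+a)\,dx .
$$

Hence $h=k$ a.e.

2. Here $F(h)=\sup_{b\ge0}r_h(b)$. Let $h$ be a minimizer. The rule $\max(h,0)$ is also a minimizer, because it is at least as close as $h$ to every $b\ge0$. So is $k(x)=h(x+1)-1$, because $R(k,b)=R(h,b+1)$. Uniqueness would force $h\ge0$ and $h(x+1)=h(x)+1$ a.e. For almost every $x$ we would then have $h(x)=h(x-n)+n\ge n$ for all $n\in\mathbb N$, which is impossible. $\square$

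### A.2 Proofs for Section 3

*Proof of Theorem 3.1.* Let $\mathcal W=\{\pi/V(\eta):\eta\in S,\ \pi\in\Gamma(\eta)\}$. By the definition of regret,

$$
\sup_{\eta\in S}\mathcal A(g_h,\Gamma(\eta))=\sup_{\mu\in\mathcal W}\int r_h\,d\mu . \tag{3}
$$

1. Apply Proposition 2.1 to each $\Gamma(\eta)$ and to $\mathcal W$.

2. Put $v=V\circ s$ and write $\int r_h\,d\mu=\int(r_h/v)\,v\,d\mu$. The measures $v\,d\mu$ with $\mu\in\mathcal W$ have mass at most one by (b). They include every point mass by (a), on taking $\mu=\delta_b/V(s(b))$. Since $r_h/v\ge0$, the right side of (3) is therefore $\sup_b r_h(b)/v(b)$. Cancelling a factor $w$ gives (1). $\square$

*Proof of Corollary 3.2.* Condition (a) is the defining property of $s$ at $\eta=s(b)$. Since the family is increasing, $\Gamma(0)=\{\delta_0\}$ and $s(0)=0$, so (b) also holds at $\eta=0$. Take the infimum over $h$ in (1). It is attained by part 1 of Theorem 3.1. $\square$

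*Proof of Corollary 3.3.* In both cases (a) is immediate, and $\beta(\eta)=B^*(\Gamma(\eta))$ is bounded and nondecreasing, so $\beta\circ s$ is Borel.

1. If $\pi\in\Gamma_2(\eta)$, then $\beta(|b|)\le\beta(\eta)$ holds $\pi$-almost surely. This gives (b).

2. Let $0<t<1$ and $\bar\eta=t\eta_1+(1-t)\eta_2$. Then $t\Gamma(\eta_1)+(1-t)\Gamma(\eta_2)\subseteq\Gamma(\bar\eta)$, so every rule satisfies

$$
\sup_{\pi\in\Gamma(\bar\eta)}B(h,\pi)\ge t\beta(\eta_1)+(1-t)\beta(\eta_2).
$$

Taking the infimum over $h$ shows that $\beta$ is concave. For $\pi\in\Gamma(\eta)$, Jensen's inequality gives $\int\beta(s)\,d\pi\le\beta\big(\int s\,d\pi\big)\le\beta(\eta)$, which is (b). $\square$
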